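# Identification of Causal Effects with Confounders Missing Not at Random and an Unknown Outcome Family

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confounders whose missingness depends arbitrarily on their own values and on the outcome, but not further on a binary treatment, with positive response probabilities. We show that heterogeneity of the treatment effect can replace knowledge of the outcome distribution. Suppose that the outcome follows an unknown analytic one-parameter family, and that its unknown indices under treatment and control have a joint density. Unless the family lies in a two-parameter exponential family, complete cases determine the model, piecewise in the confounders, up to a reweighting and a reflection. In transformation models with unknown transformation, regression functions and analytic error density, complete cases identify the transformation and the conditional treatment effect on the transformed scale, up to an affine normalization. This holds outside an explicit finite-dimensional class of error laws, and it can fail for every law in that class. Under further moment, tail and aperiodicity conditions, and with one missing confounder acting monotonically, the average treatment effect and the probability of being a complete case are also identified. We give an estimator that is consistent over suitable compact infinite-dimensional classes and uses no missingness model.

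## 1 Introduction

Causal conclusions from observational data rest on adjustment for confounders. Some important confounders, such as income, often go unreported for reasons related to their values. They are then missing not at random, and causal effects cannot be identified without further restrictions.

Yang, Wang and Ding (2019) obtained nonparametric identification when missingness is conditionally independent of the outcome and a completeness condition holds. Sun and Fu (2023) argued that this exclusion is doubtful when, for example, income and depression are recorded in the same survey. They assumed instead that missingness is conditionally independent of the treatment, a mechanism that Ding and Geng (2014) had studied for discrete variables. For continuous outcomes, they identified causal effects in parametric regressions with normal or extreme-value errors, under restrictions on the response probability.

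The treatment is then a shadow variable. Nonparametric identification with a shadow variable usually requires completeness (D'Haultfœuille, 2010; Miao et al., 2024), which a binary variable cannot provide for a continuous one. Zuo et al. (2026) meet the same obstacle with missing outcomes, where their rank condition needs at least as many treatment levels as outcome levels. The usual remedies specify either the missingness mechanism (Wang, Shao and Kim, 2014) or the outcome family (Zhao and Shao, 2015; Miao and Tchetgen Tchetgen, 2018; Zhao and Ma, 2022). In the related literature on selection bias, Zhang et al. (2016) treat additive noise with selection on the outcome alone. Qiu et al. (2026) give a general criterion and verify it for specified outcome families.

This paper asks whether a binary treatment can identify causal effects when neither the mechanism nor the outcome family is specified. We assume that the outcome depends on treatment and confounders through a scalar index of an analytic family, and that the indices in the two arms have a joint density. The family traces a curve in the space of log densities, and each confounder value reveals one chord of this curve. We prove that a curve that is not planar can be recovered from these chords, up to translation and reflection.

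Theorem 1 draws the consequences for general index models. Theorem 2 removes the remaining ambiguity in transformation models, under conditions on the tails, and identifies the average treatment effect when the missing confounder acts monotonically. Theorem 3 shows that the error laws excluded from Theorem 2 are exactly those for which its first conclusion can fail. Normal and extreme-value errors are among them, so our results complement those of Sun and Fu and do not contain them.

The use of the likelihood ratio between arms comes from Proposition 2 of Sun and Fu (2023). Our geometric argument adapts the classical proof, by Lie and Darboux, of the theorem on surfaces of double translation (see Scheffers, 1904; Little, 1983). We give the argument in full.

Section 2 contains the identification results, Section 3 an estimator, and Section 4 the conclusions. The theorems are proved in the appendices.

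## 2 Identification

### 2.1 Notation and Assumptions

Let $A\in\{0,1\}$ be the treatment, $Y$ the outcome and $C=(X,Z)\in\mathbb R^m$ the confounders. The variables $A$, $X$ and $Y$ are always recorded. Let $R=1$ if all of $Z$ is recorded, and $R=0$ otherwise. Our targets are $\tau(c)=E\{Y(1)-Y(0)\mid C=c\}$ and $\tau=E\tau(C)$, whenever these means exist. We assume
$$Y=Y(A),\qquad \{Y(0),Y(1)\}\perp\!\!\!\perp A\mid C,\qquad 0<P(A=1\mid C)<1,\tag{2.1}$$
and treatment-independent missingness,
$$R\perp\!\!\!\perp A\mid (C,Y),\qquad \pi(C,Y):=P(R=1\mid C,Y)>0.\tag{2.2}$$

The outcome space is an open interval or a countable set. In the latter case, integrals over $y$ are sums. The outcome follows an *index model*,
$$p(y\mid a,c)=k\{y\mid\theta_a(c)\}.\tag{2.3}$$
Here $k(y\mid\theta)$ is an unknown positive density, continuous in $y$ and real analytic in $\theta$ on an open interval $I$. The indices $\theta_0,\theta_1$ are unknown measurable functions. Our heterogeneity assumption is that
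$$\{\theta_0(C),\theta_1(C)\}\ \text{has a Lebesgue density on }\mathbb R^2.\tag{2.4}$$
For linear indices and confounders with a joint density, (2.4) says that the slope vectors in the two arms are linearly independent.

Fix a reference value $y_0$ and put
$$\Gamma_y(\theta)=\log\{k(y\mid\theta)/k(y_0\mid\theta)\}.$$
We call $k$ *planar* if the derivatives $\Gamma_y'$ span a space of dimension at most two as $y$ varies. Equivalently, $k$ is contained in an exponential family with two parameters.

**Example 1.** The cumulative logit model with at least four categories is not planar. With $F_j=\operatorname{expit}(\alpha_j-\theta)$ denoting its cumulative probabilities, $\partial_\theta\log k(j\mid\theta)=F_j+F_{j-1}-1$. The differences of these scores span at least three dimensions. In contrast, every model for an outcome with at most three values is planar.

A *competitor* is another model, marked by tildes, that satisfies (2.1)–(2.3) and gives the same law of $(A,X,Y,R,RZ)$. It may have a different family, different indices and a different missingness mechanism. It need not satisfy (2.4). A quantity is identifiable if all competitors agree on it.

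### 2.2 A General Identification Strategy

**Proposition 1.** *A model and any competitor have*

1. *laws of $C$ with the same null sets;*
2. *the same $P(A=1\mid C,Y)$;*
3. *the same law of $(A,X,Y)$.*

*Conversely, two index models with these properties have the same observed law under suitable mechanisms satisfying (2.2).*

**Proof.** By (2.2), the law of $C$ has the same null sets as its law among complete cases, and $P(A=1\mid C,Y)=P(A=1\mid C,Y,R=1)$. The third property is immediate.

For the converse, let $p$ and $\tilde p$ be the densities of $(C,Y)$ with respect to a common measure. Take $\pi=\tilde p/(p+\tilde p)$ and $\tilde\pi=p/(p+\tilde p)$, and let all of $Z$ be missing when $R=0$. The laws on $\{R=1\}$ agree. Subtracting from the law of $(A,X,Y)$ shows that the laws on $\{R=0\}$ agree. ∎

Subtract $\operatorname{logit}P(A=1\mid c,y_0)$ from $\operatorname{logit}P(A=1\mid c,y)$. The propensity score cancels. By continuity in $y$, every competitor satisfies, for almost every $c$ and all $y$,
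$$\Gamma_y\{\theta_1(c)\}-\Gamma_y\{\theta_0(c)\}=\tilde\Gamma_y\{\tilde\theta_1(c)\}-\tilde\Gamma_y\{\tilde\theta_0(c)\}.\tag{2.5}$$
Thus the two curves have a family of chords in common.

**Proposition 2.** *Let $\Gamma$ and $\tilde\Gamma$ be analytic curves in $\mathbb R^3$, defined on open intervals $I$ and $\tilde I$, with $\Gamma$ not contained in a plane. Suppose that $\tilde s,\tilde t$ are analytic functions of $(s,t)$ on an open rectangle in $I^2$, and that*
$$\Gamma(t)-\Gamma(s)=\tilde\Gamma(\tilde t)-\tilde\Gamma(\tilde s).$$
*Then either $\tilde s$ depends only on $s$ and $\tilde t$ only on $t$, or $\tilde s$ depends only on $t$ and $\tilde t$ only on $s$.*

**Proof.** By analyticity, it suffices to prove the conclusion on some open subset. We shrink the domain freely.

*Coordinates.* Put $\gamma=\Gamma'$. Its components are linearly independent, so their Wronskian is not identically zero. Hence $\det\{\gamma(s),\gamma'(s),\gamma(t)\}$ is not identically zero on $I^2$. We may therefore assume that $\gamma(s)$ and $\gamma(t)$ span a plane $\Pi$ containing neither $\gamma'(s)$ nor $\gamma'(t)$. Differentiating the hypothesis shows that $\tilde\Gamma'(\tilde s)$ and $\tilde\Gamma'(\tilde t)$ also span $\Pi$.

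Write $(t_1,t_2,t_3,t_4)=(t,s,\tilde t,\tilde s)$ and $(F_1,F_2,F_3,F_4)=(\Gamma,-\Gamma,-\tilde\Gamma,\tilde\Gamma)$, so that $\sum_iF_i(t_i)=0$. After a linear change of coordinates,
$$\Pi=\{z_3=\alpha z_2+\beta z_1\},\qquad F_i'(t_i)=\lambda_i\,(1,\xi_i,\zeta_i),\qquad\lambda_i\ne0,$$
where $\lambda_i,\xi_i,\zeta_i$ are functions of $t_i$. Differentiating $\zeta_i=\alpha\xi_i+\beta$ gives
$$(\zeta_i'-\alpha\xi_i')\,dt_i=\xi_i\,d\alpha+d\beta .$$
For $i=1,2$ the coefficient on the left is nonzero, because $F_i''\notin\Pi$. So $(\alpha,\beta)$ are local coordinates. The right side is then nonzero for all four $i$, whence $\partial_\beta t_i\ne0$ and $\partial_\alpha t_i=\xi_i\,\partial_\beta t_i$.

*Power sums.* Put $\rho_i=\lambda_i\,\partial_\beta t_i\neq0$ and $\sigma_n=\sum_i\rho_i\xi_i^n$. The form
$$\sum_i\lambda_i\xi_i^n\,dt_i=\sigma_{n+1}\,d\alpha+\sigma_n\,d\beta$$
is closed, so $\partial_\beta\sigma_{n+1}=\partial_\alpha\sigma_n$. It vanishes for $n=0,1$, by the first two coordinates of $\sum_i dF_i=0$. Hence
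$$\sigma_0=\sigma_1=\sigma_2=0,\qquad \partial_\beta^{\,j+1}\sigma_{3+j}=\partial_\alpha^{\,j+1}\sigma_2=0\quad(j\ge0).$$

*The four $\xi_i$ cannot be distinct.* Suppose they are distinct on an open set. Fix $\alpha$ and put $Q(z,\beta)=\prod_i(z-\xi_i)$. Expansion at infinity gives
$$\sum_i\frac{\rho_i}{z-\xi_i}=\sum_{j\ge0}\sigma_{3+j}\,z^{-4-j}=\frac{\sigma_3}{Q(z,\beta)}.$$
Taking residues gives $\rho_i\,\partial_zQ(\xi_i,\beta)=\sigma_3$, so $\sigma_3$ is a nonzero constant. Each $\sigma_{3+j}$ is a polynomial in $\beta$. Inverting the series shows that $Q$ is a polynomial in $(z,\beta)$.

On all of $I$, define the meromorphic functions
$$\xi=\gamma_2/\gamma_1,\qquad b=(\gamma_3-\alpha\gamma_2)/\gamma_1,\qquad D=\gamma_1\,\partial_zQ(\xi,b)/b'.$$
As $\beta$ varies, $t$ and $s$ each sweep out an interval, with $b(t)=b(s)=\beta$. Thus $\rho_1=\gamma_1(t)/b'(t)$ and $\rho_2=-\gamma_1(s)/b'(s)$. It follows that $D=\sigma_3$ on one subinterval of $I$ and $D=-\sigma_3$ on another. This contradicts analytic continuation.

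*Conclusion.* Two of the $\xi_i$ therefore coincide identically. There are at most three distinct values, and $\sigma_0=\sigma_1=\sigma_2=0$. By the Vandermonde determinant, the weights $\rho_i$ attached to each value sum to zero, so every value is repeated. Now $\xi_1\neq\xi_2$ and $\xi_3\ne\xi_4$, because each pair of vectors spans $\Pi$. Hence $\{\xi_1,\xi_2\}=\{\xi_3,\xi_4\}$. Finally, $\xi_i=\xi_j$ makes $dt_i$ and $dt_j$ proportional, which is the assertion. ∎

**Theorem 1.** *Assume (2.1)–(2.4), with $k$ not planar.*

*(a) For any competitor, the confounder space splits, up to a null set, into countably many pieces. On each piece there are positive functions $u,w$ such that either*
$$\tilde p(a,y\mid c)=u(c)\,w(y)\,p(a,y\mid c)\tag{2.6}$$
*or*
$$\tilde p(a,y\mid c)=u(c)\,w(y)/p(1-a,y\mid c).\tag{2.7}$$

*(b) Suppose that $C$ has a positive density on a connected open set. Restrict the model and its competitors to continuously differentiable indices such that, for a given $j$ and $y_1$,*
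$$\frac{\partial}{\partial c_j}\log\frac{p(y_1\mid a,c)}{p(y_0\mid a,c)}>0\quad\text{for all }a,c.$$
*Then (2.6) holds with a single pair $(u,w)$. All odds ratios between $Y$ and $(A,C)$ are therefore identifiable.*

*(c) In the setting of (b), $p(a,y\mid c)$ and $\tau(c)$ are identifiable under either of the following conditions.*

- *(i) The propensity score is known, and $k$ is complete in this sense: if $\int b(y)k(y\mid\theta)\,dy=0$ on a set of $\theta$ of positive measure, then $b=0$ almost everywhere.*
- *(ii) For some arm $a$ and a set of $x$ of positive probability, $\theta_a(x,z)$ does not depend on $z$.*

*If, in addition, mixtures of $k$ determine their mixing laws, and $z\mapsto\theta_a(x,z)$ is one-to-one for some arm and almost every $x$, then $\tau$ is identifiable.*

The proof is in Appendix A.

*Remark 1.* Parts (a) and (b) use only complete cases. Part (b) reduces the unknown interaction between outcome and confounders in $\pi(c,y)$ to nothing, leaving the two factors of a separable weight undetermined. The completeness in (c)(i) concerns the outcome family, not the treatment. For a finite outcome it says only that the functions $k(y\mid\cdot)$ are linearly independent, as they are in Example 1.

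### 2.3 Identification with Transformation Models

For continuous outcomes we can dispense with the sign restriction and with conditions (i) and (ii). Consider
$$h(Y)=\mu_A(C)+\epsilon,\qquad\epsilon\perp\!\!\!\perp(A,C).\tag{2.8}$$
The unknown function $h$ maps the outcome interval onto $\mathbb R$ and has a continuous positive derivative. The functions $\mu_0,\mu_1$ are measurable. The error density is $f=e^g$, with $g$ unknown and real analytic. This is an index model with $\theta_a=\mu_a$. In this subsection, competitors are arbitrary models of the same form.

Call $f$ *exceptional* if, for some real constants $b_0,b_1$,
$$g''''+b_1g'''+b_0g''=0.\tag{2.9}$$
Appendix B shows that this is the planar case. The exceptional densities are those for which $g$ is an affine function plus one of
$$a_1e^{\alpha y}+a_2e^{\beta y},\qquad (a_1+a_2y)e^{\alpha y},\qquad a_1y^2+a_2e^{\alpha y},$$
with real constants. They include the normal and extreme-value laws. The logistic and Student $t$ laws are not exceptional, since their log densities are not entire.

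**Theorem 2.** *Assume (2.1), (2.2), (2.4) and (2.8), with $f$ not exceptional.*

*(a) Complete cases identify $h$ and $\mu_1-\mu_0$, up to an affine change of $h$ and the corresponding rescaling of $\mu_1-\mu_0$.*

*(b) Suppose also that $g''$ is not periodic, that $Ee^{s\mu_A(C)}<\infty$ for all real $s$, and that one of the following holds:*

- *(i) $P(R=1\mid A,C)\ge\delta$ for some $\delta>0$;*
- *(ii) $Ee^{s\epsilon}=\infty$ for some $s>0$ and for some $s<0$.*

*Then $p(y\mid a,c)$, the propensity score and $\tau(c)$ are identifiable.*

*(c) Suppose further that $z\mapsto\mu_a(x,z)$ is one-to-one for some arm and almost every $x$. Then the law of $(A,C,Y)$, the function $\pi(c,y)$ and $\tau$ are identifiable.*

The proof is in Appendix B.

*Remark 2.* Part (a) identifies the map $y\mapsto h^{-1}\{h(y)+\mu_1(c)-\mu_0(c)\}$, which sends each conditional quantile of $Y(0)$ to the same quantile of $Y(1)$. If $h$ is known to be the identity, it identifies $\tau(c)$. Parts (a) and (b) allow any number of missing confounders, in any pattern. The extra conditions in (b) and (c) are imposed only on the true model.

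**Example 2.** Let $(X,Z)$ be bivariate normal and nondegenerate, and let
$$h(Y)=\beta_{A0}+\beta_{A1}X+\beta_{A2}Z+\epsilon,$$
with logistic $\epsilon$ and $\beta_{01}\beta_{12}\ne\beta_{02}\beta_{11}$. All conditions of Theorem 2 hold, for every propensity score in $(0,1)$ and every positive $\pi(c,y)$. The analyst need not know $h$, the linearity of the regressions, or the laws of the error and the confounders.

The next result shows that neither the restriction on $f$ nor the heterogeneity assumption can be dropped from part (a), even when $h$ is known.

**Theorem 3.** *Let $h$ be the identity.*

*(a) For every exceptional $f$, there is a model with error density $f$ that satisfies (2.1), (2.2), (2.4) and (2.8), and has a competitor with a different $\tau(c)$ at every $c$ and a different $\tau$. The competitor also satisfies (2.4).*

*(b) For every bounded, positive, analytic density $f$, there is a model with error density $f$ and $\mu_1-\mu_0\equiv2$ that has a competitor with $\tilde\mu_1-\tilde\mu_0\equiv1$.*

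The proof is in Appendix C. The constructions use two missing confounders, one continuous and one binary. Together, Theorems 2(a) and 3(a) give a complete classification: the conclusion of Theorem 2(a) holds for all heterogeneous models with a given analytic error density if and only if that density is not exceptional.

## 3 Estimation

Proposition 1 suggests fitting the two observable features that do not involve $\pi$. Let $\{P_\eta:\eta\in\mathcal H\}$ be a class of laws of $(A,C,Y)$ satisfying overlap and (2.8). Write $\rho_\eta(c,y)=P_\eta(A=1\mid c,y)$. Let $F_\eta$ be the distribution function of $(A,X,Y)$ under $P_\eta$, and $\tau_\eta$ the average treatment effect.

Given $n$ independent observations with empirical distribution function $F_n$ for $(A,X,Y)$, let $\hat\eta$ minimize
$$\frac1n\sum_{i:R_i=1}\{A_i-\rho_\eta(C_i,Y_i)\}^2+\int(F_n-F_\eta)^2\,d\Lambda,\tag{3.1}$$
where $\Lambda$ is a probability measure with a positive Lebesgue density.

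**Theorem 4.** *Suppose that the true law belongs to the class and satisfies the conditions of Theorem 2(c). Suppose that $\mathcal H$ is a compact metric space, and that $\rho_\eta(c,y)$, $F_\eta(a,x,y)$ and $\tau_\eta$ are continuous in $\eta$. Suppose also that each $P_\eta$-law of $(A,C)$ has a density, bounded away from zero, with respect to the true law of $(A,C)$. Then $\tau_{\hat\eta}\to\tau$ in probability.*

The proof is in Appendix D.

*Remark 3.* The class may be infinite-dimensional in every component. For example, take $C\in[0,1]^m$ and $Y\in\mathbb R$. Let the log density of $C$, the logit propensity score, $\mu_0$, $\mu_1$ and $\log h'$ obey fixed supremum and Lipschitz bounds, with $h(0)=0$. Let $f$ be proportional to the logistic density times $e^r$, where $r$ is real on the line and holomorphic with a fixed bound on a fixed complex strip. Compactness under locally uniform convergence follows from the Arzelà–Ascoli and Montel theorems. Continuity follows by dominated convergence.

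## 4 Conclusions

Under treatment-independent missingness, each confounder value reveals only a contrast between two outcome laws. When those laws belong to a common analytic family and vary in two dimensions, the contrasts constrain the family itself. In transformation models this yields a complete classification of the error laws that identify the conditional effect on the transformed scale. Under the additional conditions of Theorem 2, it yields the average treatment effect with no parametric model for the outcome, the treatment or the missingness.

The results have limits. They require a scalar index and an analytic family. Assumption (2.4) calls in practice for two continuous confounders, and indices confined to a curve are not classified here. Our results for $\tau$ essentially require a single missing continuous confounder. We have not studied convergence rates or finite-sample performance, and estimation may be unstable near the exceptional laws.

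## Appendix A. Proof of Theorem 1

**Part (a).** Choose three outcome values whose functions $\Gamma_y'$ are linearly independent. Let $\Psi(s,t)\in\mathbb R^2$ have coordinates $\Gamma_y(t)-\Gamma_y(s)$ for the first two of these values, and define $\tilde\Psi$ likewise. Write $\boldsymbol\theta=(\theta_0,\theta_1)$.

The Jacobian of $\Psi$ is analytic and not identically zero. By (2.4), $\Psi\{\boldsymbol\theta(C)\}$ therefore has a density. It equals $\tilde\Psi\{\tilde{\boldsymbol\theta}(C)\}$ by (2.5). By Sard's theorem, $\tilde{\boldsymbol\theta}(C)$ is almost surely a regular point of $\tilde\Psi$.

Cover the regular points by countably many open sets $U$ on which $\tilde\Psi$ has an analytic inverse. Cover each $\Psi^{-1}\{\tilde\Psi(U)\}$ by countably many open rectangles. Up to a null set, this partitions the confounder space into countably many pieces of positive probability. On each piece,
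$$\tilde{\boldsymbol\theta}(c)=S\{\boldsymbol\theta(c)\}$$
for an analytic map $S=(\tilde s,\tilde t)$ on a rectangle $I_0\times I_1$.

Fix a piece. For each $y$, the analytic function
$$\Gamma_y(t)-\Gamma_y(s)-\tilde\Gamma_y(\tilde t)+\tilde\Gamma_y(\tilde s)$$
vanishes on a set of positive Lebesgue measure, by (2.4) and (2.5). Hence it vanishes on the whole rectangle. Proposition 2, applied to the three chosen coordinates, shows that $S(s,t)$ is either $\{\chi_0(s),\chi_1(t)\}$ or $\{\chi_1(t),\chi_0(s)\}$. Put $\varepsilon=1$ in the first case and $\varepsilon=-1$ in the second. Separating variables gives
$$\tilde\Gamma_y\{\chi_a(\theta)\}=\varepsilon\,\Gamma_y(\theta)+\omega(y),\qquad\theta\in I_a,\quad a=0,1,\tag{A.1}$$
with the same $\omega$ in both arms. Neither $\chi_a$ is constant, because some $\Gamma_y$ is not constant.

With $w=e^\omega$, equation (A.1) gives (2.6) or (2.7) with a factor $u_a(c)$ in place of $u(c)$. Equality of the conditional odds of treatment given $(c,y)$ forces $u_0=u_1$.

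**Part (b).** The gradient of a continuously differentiable function vanishes almost everywhere on each of its level sets. On a piece with $\varepsilon=-1$, the function
$$\tilde\Gamma_{y_1}\{\tilde\theta_1(c)\}+\Gamma_{y_1}\{\theta_0(c)\}$$
is constant, whereas its $j$th partial derivative is positive. So there is no such piece.

It follows that $\tilde\Gamma_y\{\tilde\theta_a(c)\}-\Gamma_y\{\theta_a(c)\}$ has zero gradient almost everywhere. By continuity and connectedness, it is constant in $c$. By (A.1), the constant is the same in both arms. This gives (2.6) globally.

**Part (c).** Put $W(\theta)=\int w(y)k(y\mid\theta)\,dy$. From (2.6),
$$\tilde p(a\mid c)=u(c)\,W\{\theta_a(c)\}\,p(a\mid c),\qquad\tilde p(y\mid a,c)=\frac{w(y)\,p(y\mid a,c)}{W\{\theta_a(c)\}}.$$

Under (i), $W\{\theta_0(C)\}=W\{\theta_1(C)\}<\infty$ almost surely. By (2.4) and Fubini's theorem, $W$ equals a finite constant on a set of positive measure. Completeness makes $w$ constant.

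Under (ii), in the strata concerned, neither conditional outcome density depends on $z$. Both therefore equal the observable density $p(y\mid a,x)$, and again $w$ is constant. In both cases, $\tilde p(a,y\mid c)=p(a,y\mid c)$.

For the last assertion, use the arm $a$ with a one-to-one index. The observable law of $Y$ given $(A,X)=(a,x)$ is a mixture of $k$, so it determines the conditional law of $\theta_a(x,Z)$. Injectivity then determines the conditional law of $Z$. Thus the law of $C$ on $\{A=a\}$ is identified. Dividing by $p(a\mid c)$ gives the law of $C$, and hence $\tau$. ∎

## Appendix B. Proof of Theorem 2

Replacing $Y$ by $h(Y)$, assume that $h$ is the identity. The competitor's transformation is then a map $\phi$ of $\mathbb R$ onto itself, with a continuous positive derivative. Put $G=g''$ and $\tilde G=\tilde g''$. Neither vanishes identically, by integrability.

**Step 0: planarity is equivalent to (2.9).** Suppose the functions $\theta\mapsto g'(y-\theta)-g'(y_0-\theta)$ span a space of dimension at most two. Their derivatives in $y$ lie in the same space. So $G,G',G''$ are linearly dependent, which gives (2.9), after one differentiation if necessary. Conversely, under (2.9), the functions $\int_{y_0}^yG(r-\theta)\,dr$ of $\theta$ all solve one homogeneous linear equation of order two.

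The characteristic roots in (2.9) must be real. Otherwise $g$ is an affine function plus $a_1e^{\alpha y}\cos(\beta y+a_2)$ with $\beta\ne0$. On one half-line the affine part is bounded below, and the other term is nonnegative on a subset of infinite measure. Then $f$ is not integrable. A cubic $g$ is also excluded by integrability. This yields the list following (2.9).

Since $f$ is not exceptional, (A.1) applies. On each piece it reads
$$\tilde g\{\phi(y)-\chi_a(\theta)\}=\varepsilon\,g(y-\theta)+\omega(y)+b_a(\theta),\qquad y\in\mathbb R,\ \theta\in I_a,\tag{B.1}$$
with analytic $b_a$, after absorbing $\log\phi'$ into $\omega$.

**Step 1: $\phi$ is affine and $\chi_a'=\phi'$.** Drop the subscript $a$, and work on an interval where $\chi'\ne0$. The conclusion will extend to $I_a$ by analyticity. Differentiating (B.1) in $\theta$, and then in $y$, gives
$$\tilde g'\{\phi(y)-\chi(\theta)\}\,\chi'(\theta)=\varepsilon g'(y-\theta)-b'(\theta),$$
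$$\tilde G\{\phi(y)-\chi(\theta)\}\,\phi'(y)\chi'(\theta)=\varepsilon\,G(y-\theta).\tag{B.2}$$
For any $y$, choose $\theta$ with $G(y-\theta)\neq0$. The analytic implicit function theorem, applied to the first equation, shows that $\phi$ is analytic near $y$.

Define the meromorphic functions
$$K=(\log|G|)''/G,\qquad\tilde K=(\log|\tilde G|)''/\tilde G.$$
Up to a constant factor, $K$ is the curvature of the metric $G(y-\theta)\,dy\,d\theta$. Apply $\partial_y\partial_\theta\log|\cdot|$ to (B.2), and divide the result by (B.2). Wherever $G(y-\theta)\neq0$,
$$\tilde K\{\phi(y)-\chi(\theta)\}=\varepsilon K(y-\theta).\tag{B.3}$$
The operator $\phi'(y)^{-1}\partial_y+\chi'(\theta)^{-1}\partial_\theta$ annihilates the left side. Hence
$$K'(y-\theta)\,\{1/\phi'(y)-1/\chi'(\theta)\}=0.$$
If $K$ is not constant, then $\phi'(y)=\chi'(\theta)$ on a dense set, and the claim follows.

Suppose that $K$ is constant. On an interval where $G\ne0$, put $\psi=\log|G|$ and $H=|G|^{-1/2}$. Since $\psi''=KG$, we have $\psi'''=\psi'\psi''$. Therefore
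$$H''/H=(\psi')^2/4-\psi''/2$$
is constant. Extend $H$ to $\mathbb R$ as a solution of this linear equation. The identity $H^2G=\pm1$ persists by analyticity, so $H$ has no real zero. Thus $H$ is constant, an exponential, or a multiple of a shifted hyperbolic cosine. The first two cases make $f$ exceptional. In the third,
$$G(y)=\kappa\operatorname{sech}^2\{\lambda(y-y_*)\},\qquad\kappa\neq0,\quad\lambda>0,$$
and $K\ne0$. By (B.3), $\tilde K$ is also a nonzero constant, so $\tilde G$ has the same form.

Integrate (B.2) over $(-\infty,y)$ and divide by its integral over $\mathbb R$. Because $\phi$ is increasing and onto, we obtain
$$\tanh[\tilde\lambda\{\phi(y)-\chi(\theta)-\tilde y_*\}]=\tanh\{\lambda(y-\theta-y_*)\}.$$
So $\phi(y)-\chi(\theta)$ is an affine function of $y-\theta$, and the claim follows in this case too.

**Step 2: part (a).** After an affine normalization of the competitor, $\phi$ is the identity and $\chi_a(\theta)=\theta+d_a$. By (B.2),
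$$\tilde g(y-d_a)=\varepsilon g(y)+t_ay+\text{constant}.$$
If $\varepsilon=-1$, then $\{f(y)\tilde f(y-d_a)\}^{1/2}$ is a positive multiple of $e^{t_ay/2}$. This is impossible, since it is integrable by the Cauchy–Schwarz inequality. So $\varepsilon=1$.

Substitution in (B.1) gives $t_0=t_1=\omega'$. Hence $\tilde g(y-d_1)-\tilde g(y-d_0)$ is constant. If $d_0\ne d_1$, then $\tilde g$ is linear plus periodic, and $\tilde f$ is not integrable. Thus $d_0=d_1=d$, and $\tilde\mu_a=\mu_a+d$ on the piece. This holds on every piece, so $\tilde\mu_1-\tilde\mu_0=\mu_1-\mu_0$ almost surely. Only the first two properties in Proposition 1 were used, and these follow from the complete cases.

**Step 3: part (b).** Each piece satisfies $\tilde G(y-d)=G(y)$. Since $G$ is not periodic, $d$ is the same on all pieces. Absorbing it into $\tilde\epsilon$, we have
$$\tilde\mu_a=\mu_a,\qquad\tilde f(y)=e^{ty}f(y)/M(t),\qquad M(s):=Ee^{s\epsilon},$$
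for some $t$ with $M(t)<\infty$.

Put $N(s)=Ee^{s\mu_A(C)}<\infty$, and let $\tilde N(s)\in(0,\infty]$ be the same expectation under the competitor. The two models give the same law of $Y$, so
$$M(s)N(s)=M(s+t)\tilde N(s)/M(t).\tag{B.4}$$
Finiteness of $M(s)$ thus implies finiteness of $M(s+t)$. Hence $M(nt)<\infty$ for every positive integer $n$. If $t\ne0$, convexity makes $M$ finite on a half-line starting at zero, which contradicts (ii).

Under (i), equality of the complete-case laws gives
$$\tilde N(s)\ge E\{Re^{s\mu_A(C)}\}\ge\delta N(s).\tag{B.5}$$
By (B.4), $M(s+t)\le M(s)M(t)/\delta$, and so $M(nt)^{1/n}\le M(t)/\delta$. Letting $n\to\infty$ shows that $e^{t\epsilon}$ is essentially bounded. Since $f$ is positive everywhere, $t=0$.

In both cases the conditional outcome laws agree. The propensity scores then agree, because $P(A=1\mid C,Y)$ does.

**Step 4: part (c).** Use the arm $a$ with a one-to-one regression. Let $\nu_x$ and $\tilde\nu_x$ be the two laws of $\mu_a(x,Z)$ given $(A,X)=(a,x)$. For almost every $x$, we have $f*\nu_x=f*\tilde\nu_x$, and $\nu_x$ has an everywhere finite moment generating function.

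The characteristic function of $f$ is nonzero near the origin, so those of $\nu_x$ and $\tilde\nu_x$ agree there. The two laws therefore have the same moments, and these moments determine $\nu_x$. Hence $\tilde\nu_x=\nu_x$.

Injectivity identifies the law of $C$ on $\{A=a\}$. Division by $p(a\mid c)$ identifies the law of $C$, and with it the law of $(A,C,Y)$ and $\tau$. Finally, $\pi$ is the density of the law of $(C,Y)$ on $\{R=1\}$ with respect to its full law. ∎

## Appendix C. Proof of Theorem 3

Let $Z=(W,B)$, with $W$ real and $B$ binary. We first construct densities $f,\tilde f$ and regressions $\mu_a,\tilde\mu_a$, each regression equal to $w$ plus a function of $x$, such that
$$\frac{f(y-\mu_1)}{f(y-\mu_0)}=\kappa(x)\,\frac{\tilde f(y-\tilde\mu_1)}{\tilde f(y-\tilde\mu_0)}\quad\text{for all }y.\tag{C.1}$$

For part (b), take $\mu_a=w+2a$, $\tilde\mu_a=w+a$ and $\tilde f(y)\propto f(y)f(y-1)$. This product is integrable because $f$ is bounded. Equation (C.1) holds with $\kappa=1$.

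For part (a), Step 0 shows that $g'$ is an exponential polynomial with real exponents. It has a limit, possibly infinite, at each end of the line. A zero limit would be approached exponentially fast, giving $f$ a positive limit, which is impossible. So $f$ has tails that decay at least exponentially. In particular, $\tilde f\propto f^\lambda$ is a density with a finite mean for every $\lambda>1$.

All the functions $r\mapsto g''(y-r)$ are linear combinations of the two components of a vector
$$v(r)=(e^{\alpha r},e^{\beta r})\ \text{ with }\alpha\ne\beta,\qquad\text{or}\qquad v(r)=(e^{\alpha r},re^{\alpha r}).$$
Consider the equation
$$\lambda\int_{r_0}^{r_1}v(r)\,dr=\int_{-x}^xv(r)\,dr.\tag{C.2}$$
At $\lambda=1$ it is solved by $(r_0,r_1)=(-x,x)$. Its Jacobian in $(r_0,r_1)$ is nonsingular at $x=1$, since $v(-1)$ and $v(1)$ are linearly independent. The implicit function theorem gives, for a fixed $\lambda>1$ close to one, smooth solutions $r_a(x)$ on a small interval around $x=1$, with $r_1'-r_0'>0$.

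Set $\mu_0=w-x$, $\mu_1=w+x$ and $\tilde\mu_a=w+r_a(x)$. Equation (C.2) implies
$$\lambda\{g'(y-r_1)-g'(y-r_0)\}=g'(y-x)-g'(y+x).$$
Integrating in $y$ gives (C.1).

Moreover, $r_1-r_0$ never equals $2x$. Otherwise $(r_0,r_1)=(s-x,s+x)$ for some $s$. With distinct exponents, (C.2) gives $\lambda e^{\alpha s}=\lambda e^{\beta s}=1$. With a repeated exponent, its first coordinate gives $\lambda e^{\alpha s}=1$, and its second gives $s=0$. Either way $\lambda=1$, a contradiction. So $r_1(x)-r_0(x)-2x$ has a constant nonzero sign.

It remains to choose the laws of $(A,C)$, which we do in the same way for both parts. Let $X$ be uniform on a small interval around one, and let $A$ be a fair coin independent of $X$. Given $(A,X)=(a,x)$, give $W$ the density
$$n_a=\tilde f\{\mu_a(x,w)\}\ \text{ in the first model},\qquad\tilde n_a=f\{\tilde\mu_a(x,w)\}\ \text{ in the second}.$$
In both models, $Y$ given $(A,X)$ has density $f*\tilde f$.

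At each $(x,w)$, let $o_0$ be half the smaller of $n_1/n_0$ and $\tilde n_1/(\kappa\tilde n_0)$, and let $o_1$ be twice the larger. There are unique positive $n_{00},n_{01}$ with
$$n_{00}+n_{01}=n_0,\qquad o_0n_{00}+o_1n_{01}=n_1.$$
Put $n_{1b}=o_bn_{0b}$, and use $n_{ab}$ as the density of $(W,B)$ given $(A,X)$. Do the same in the second model, with $\tilde n_a$ and $\kappa o_b$.

The odds of treatment given $C$ are now $o_B$ in the first model and $\kappa o_B$ in the second. By (C.1), the odds given $(C,Y)$ agree. All three properties in Proposition 1 hold, so suitable missingness mechanisms make the observed laws equal. Defining $Y(a)=\mu_a(C)+\epsilon$, and likewise for the competitor, gives (2.1).

In part (a), both models satisfy (2.4), because $(X,W)$ has a density and $r_1'-r_0'>0$. Their conditional effects are $2x$ and $r_1(x)-r_0(x)$. The law of $X$ is common, so their average effects differ too. ∎

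## Appendix D. Proof of Theorem 4

Let $\rho$ and $F$ be the true values of $\rho_\eta$ and $F_\eta$. The summands in (3.1) are bounded and continuous in a compact parameter. By the uniform law of large numbers and the Glivenko–Cantelli theorem, (3.1) converges uniformly to
$$E\{R(A-\rho)^2\}+E\{R(\rho_\eta-\rho)^2\}+\int(F_\eta-F)^2\,d\Lambda .$$
Here we used $E(A\mid C,Y,R=1)=\rho(C,Y)$.

The limit is continuous in $\eta$. Since $\pi>0$, every minimizer has $\rho_\eta=\rho$ almost surely and $F_\eta=F$. It therefore has the three properties in Proposition 1.

The identification of the law of $(A,C,Y)$ in Appendix B uses only these properties and, in case (i), the inequality $\tilde N\ge\delta N$ from (B.5). That inequality now follows from the assumed lower bound on the density. Every minimizer thus has $\tau_\eta=\tau$. By compactness and uniform convergence, the distance from $\hat\eta$ to the set of minimizers tends to zero in probability. Continuity of $\tau_\eta$ completes the proof. ∎
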